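# Smoother Priors Make Re-solving Worse in Revenue Management under Time-varying Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the cost of re-solving a pricing linear program in every period when demand varies over time. The setting is the episodic revenue management problem of Shimizu et al. (2024), whose algorithm TS-dynamic combines re-solving with posterior sampling. The prior on log-demand is a Gaussian process of Matérn smoothness $\nu$. Although smoothness usually makes learning easier, we show that here it increases the regret. For seasons of $T$ periods, the long-run regret per season under the worst prior of smoothness $\nu$ is $T^{\chi(\nu)+o(1)}$, where $\chi(\nu)=\min\{1,\max\{\nu,1/2\}\}$. Re-solving therefore keeps the square-root exponent of a fixed plan exactly when the prior is at least as rough as Brownian motion. Under the radial basis function kernel, TS-dynamic loses a constant fraction of the revenue in every season.

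## 1 Introduction and Motivation

A seller with finite stock often plans prices by a linear program (LP) in which demand is replaced by its mean. Since sales are random, the stock drifts away from the plan, and it is common to solve the LP again. Under stationary demand this is known to be safe.

Shimizu et al. (2024) bring this practice to repeated seasons with unknown, time-varying demand. Their algorithm TS-episodic plans once per season from a posterior sample. For bounded demand, its Bayesian regret over $S$ seasons of $T$ periods with $K$ prices is $O(S\sqrt T+T\sqrt{SK\log K})$. Their algorithm TS-dynamic samples and plans in every period, and they expect it to satisfy a bound of the same order (their Remark 3). They also use a Gaussian process prior, whose smoothness in time speeds up learning in their experiments.

We ask how these two choices interact: *how does the smoothness of the prior affect the cost of re-solving?*

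The link is the following. When the stock is off the plan, the LP assigns the correction to the remaining periods in which a price change is cheapest. If the demand curve moves irregularly, the current period is rarely one of them, and most fluctuations cancel before they are corrected. If the curve moves smoothly, the current period can be the cheapest one for a long time. Each fluctuation is then corrected at once, and with a finite price menu each correction has a cost of order one.

### 1.1 Our Contributions

We determine the exponent of the long-run regret per season of TS-dynamic for every smoothness and every menu of at least three prices.

| Smoothness | Upper bound, for every prior | Lower bound | The lower bound holds for |
|---|---|---|---|
| $0<\nu\le 1/2$ | $T^{1/2+o(1)}$ | $\Omega(\sqrt T)$ | a one-factor prior |
| $1/2<\nu\le 1$ | $T^{\nu+o(1)}$ | $T^{\nu-o(1)}$ | a one-factor prior |
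| $1<\nu\le\infty$ | $O(T)$ | $\Omega(T)$ | every prior with nonsingular price covariance |

The lower bounds hold in every season, and they refute the expected guarantee for each $\nu>1/2$. All entries also hold for a seller who knows the demand. For $1/2<\nu\le1$ we further show that learning amplifies the effect: the cumulative regret can be $\Omega((ST)^{(1+\beta)/2})$ for every $\beta<\nu$.

### 1.2 Literature Review and Distinctions

A fixed LP plan loses $O(\sqrt T)$ (Gallego and van Ryzin, 1997), and Cooper (2002) showed by example that re-solving can lower revenue. For stationary demand, re-solving in every period loses $O(1)$ when the LP is nondegenerate (Jasin and Kumar, 2012). The closest earlier result is that of Bumpensanti and Wang (2020), who prove that its worst-case loss for stationary demand is $\Theta(\sqrt T)$. Chen and Wang (2025) weaken nondegeneracy for i.i.d. requests. With a continuum of prices and strongly concave revenue, the loss is logarithmic or bounded (Jasin, 2014; Wang and Wang, 2022). We know of no earlier result that relates the loss exponent to the regularity of demand in time.

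Analyses of posterior sampling in reinforcement learning, such as Goo and Hong (2026), plan exactly and once per episode. Resampling within an episode is known to harm exploration (Russo et al., 2018). Our mechanism is different, since it persists when nothing is left to learn.

Our proofs count near-records of a Gaussian process. The exponent $\nu$ corresponds to the persistence exponent $1-\nu$ of fractional Brownian motion (Molchan, 1999). We adapt two ideas from that literature: counting records and last visits (Aurzada et al., 2018), and moving a level by a Cameron–Martin shift (Aurzada and Dereich, 2013). We also use the posterior sampling identity of Russo and Van Roy (2014) and Le Cam's two-point method.

## 2 Problem Setting

### 2.1 Revenue Management Process

We use the model of Shimizu et al. (2024). Fix prices $0<p_1<\dots<p_K$ and a number $\alpha>0$. Each season has $T\ge2$ periods and starts with $n_0=\lceil\alpha T\rceil$ units.

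In period $t$ the seller posts $P_t$, which is either some $p_k$ or a shut-off price with no demand. Price $p_k$ produces an observed demand $D_t\sim\mathrm{Poi}(\lambda_{t,k})$, independently of the past. The revenue is $P_t\min\{D_t,n_{t-1}\}$, and the stock becomes $n_t=(n_{t-1}-D_t)^+$.

The means are the same in all seasons. They are given by
$$\lambda_{t,k}=e^{\theta_{t,k}},\qquad \theta_t=g(t/T),$$
where $g:[0,1]\to\mathbb R^K$ is drawn from a prior $f$. Thus $T$ measures the size of the market, while the shape of the season stays fixed.

**Definition 1.** A prior is *$\nu$-smooth* if $g$ is a Gaussian process with a continuously differentiable mean and covariance $\mathrm{Cov}(g_k(u),g_l(u'))=\Sigma_{kl}\,\kappa(u-u')$, where:

- $\kappa$ is a Matérn kernel, with spectral density $\hat\kappa(\omega)\propto(1+\sigma_0^2\omega^2)^{-\nu-1/2}$. For $\nu=\infty$ we take $\kappa(u)=e^{-u^2/\sigma_0^2}$.
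- $\Sigma_{kk}+\Sigma_{ll}-2\Sigma_{kl}>0$ for $k\ne l$, so that no ratio of demands is known in advance.

**Example 1 (Radial basis function prior).** The Gaussian process prior in the experiments of Shimizu et al., with its length scale kept proportional to $T$, has $\nu=\infty$ and nonsingular $\Sigma$.

**Example 2 (One-factor prior).** Let $X$ be a centered scalar Matérn process, let $\sigma>0$, and let $v,a\in\mathbb R^K$, where $a$ has distinct entries. Then $g(u)=v+aY(u)$ with $Y(u)=u+\sigma X(u)$ is $\nu$-smooth.

### 2.2 Algorithms

The program $\mathrm{LP}(g,t,n)$ is
$$V_t(n)=\max_{x\ge0}\Big\{\sum_{\tau\ge t}\sum_k x_{\tau,k}p_k\lambda_{\tau,k}\ :\ \sum_{\tau\ge t}\sum_k x_{\tau,k}\lambda_{\tau,k}\le n,\ \ \sum_kx_{\tau,k}\le1\ \ \forall\tau\Big\}.$$

In each period, **TS-dynamic** draws $\tilde g$ from the current posterior and solves $\mathrm{LP}(\tilde g,t,n_{t-1})$. It posts $p_k$ with probability $x_{t,k}$ and shuts off with the remaining probability. The oracle **TS-dynamic\*** does the same with the true $g$. The oracle **TS-episodic\*** follows one solution of $\mathrm{LP}(g,1,n_0)$ for the whole season. Ties may be broken by any measurable rule.

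## 3 Regret Analysis

**Definition 2.** Let $\mathrm{Rev}^*(g)$ be the optimal expected revenue of one season when $g$ is known. The Bayesian regret of an algorithm $\pi$ in season $s$ is
$$\mathrm{BR}_s=\mathbb E\big[\mathrm{Rev}^*(g)-(\text{revenue of }\pi\text{ in season }s)\big].$$

The Bayesian regret of Shimizu et al. is $\sum_{s\le S}\mathrm{BR}_s$. Every algorithm has $\mathrm{BR}_s\le p_Kn_0=O(T)$. TS-episodic\* has $\mathrm{BR}_s=O(\sqrt T)$ for every $\nu$ (Lemma 1).

**Theorem 1.** *Let $0<\nu<1$. For every $\nu$-smooth prior there is a constant $C$ such that, for all $T$, both TS-dynamic and its oracle satisfy*
$$\limsup_{s\to\infty}\mathrm{BR}_s\le T^{\max\{\nu,1/2\}}e^{C\sqrt{\log T}}.$$

**Key Points in the Proof of Theorem 1.** The shadow price of the LP depends on the whole path $g$ and moves with the stock. We avoid tracking it by writing the loss as an integral over fixed levels. At each level, a period has a *rank*, which counts the later periods where surplus stock can be sold more cheaply. A block of $\ell$ periods with ranks at least $\sqrt\ell$ costs about $\sqrt\ell$. Apart from about $\sqrt T$ exceptional periods, only about $(T/\ell)^\nu$ blocks of length $\ell$ contain a smaller rank. The loss is therefore governed by $\sum_\ell\sqrt\ell\,(T/\ell)^\nu$ over dyadic $\ell$, whose dominant term changes at $\nu=1/2$. The proof is in Appendices C and D.

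**Theorem 2.** *Let $K\ge3$. The following bounds hold for both TS-dynamic and its oracle, for all $s\ge1$ and $T\ge T_0$. The constants $c>0$ and $T_0$ do not depend on $s$ or $T$.*

*(a) If $1<\nu\le\infty$, every $\nu$-smooth prior with nonsingular $\Sigma$ has $\mathrm{BR}_s\ge cT$.*

*(b) If $1/2<\nu\le1$, there is a $\nu$-smooth prior with $\mathrm{BR}_s\ge cT^\beta$ for each fixed $\beta\in(1/2,\nu)$. For TS-dynamic itself,*
$$\mathrm{BR}_s\ge c\,T^\beta(1+T/s)^{(1-\beta)/2}.$$

*(c) If $0<\nu\le1/2$, there is a $\nu$-smooth prior with $\mathrm{BR}_s\ge\sqrt T$.*

**Key Points in the Proof of Theorem 2.** We find an open set of demands for which $p_2$ is strictly best in the second half of the season. Suppose that $p_2$ is more attractive, relative to all other prices, in every later period than in the current one. Then the LP abandons $p_2$ now unless the stock is almost exactly on the plan, which demand noise makes unlikely. A $\beta$-Hölder path with a net trend has $\Omega(T^\beta)$ such periods. The proof is in Appendices E and F.

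Together with the trivial $O(T)$ bound, the two theorems give the exponent.

**Corollary 1.** *For $K\ge3$ and every $\nu\in(0,\infty]$, TS-dynamic satisfies*
$$\sup_{f\ \nu\text{-smooth}}\ \limsup_{T\to\infty}\ \frac{\log\big(\limsup_{s}\mathrm{BR}_s\big)}{\log T}=\min\{1,\max\{\nu,1/2\}\}.$$

**Remark 1.** Theorem 2 also holds for Bernoulli demand with mean $\min\{e^{\theta_{t,k}},1\}$ and small $\alpha$ (Appendix F). The guarantee of Shimizu et al. for TS-episodic applies to that model. At $S=T$, the cumulative regret of TS-episodic is then $O(T^{3/2})$. That of TS-dynamic is $\Omega(T^2)$ in case (a) and $\Omega(T^{1+\beta})$ in case (b).

## 4 Conclusion

The smoothness of the prior determines the worst-case cost of re-solving, and Brownian roughness is the threshold. The results are asymptotic in $T$ and the constants may be small, so they do not conflict with the experiments of Shimizu et al. at $T=10$.

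Two questions remain. First, our upper bound for TS-dynamic concerns the limit of many seasons, and we do not prove one for finite $S$. Second, for $1/2<\nu\le1$ our lower bound uses a price covariance of rank one. A nonsingular covariance may have a smaller exponent.

## References

- F. Aurzada and S. Dereich. Universality of the asymptotics of the one-sided exit problem for integrated processes. *Ann. Inst. H. Poincaré Probab. Statist.*, 49, 2013.
- F. Aurzada, N. Guillotin-Plantard, and F. Pène. Persistence probabilities for stationary increment processes. *Stochastic Process. Appl.*, 128, 2018.
- P. Bumpensanti and H. Wang. A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science*, 66, 2020.
- Y. Chen and W. Wang. Beyond non-degeneracy: Revisiting certainty equivalent heuristic for online linear programming. arXiv:2501.01716, 2025.
- W. L. Cooper. Asymptotic behavior of an allocation policy for revenue management. *Operations Research*, 50, 2002.
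- G. Gallego and G. van Ryzin. A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research*, 45, 1997.
- T. Goo and K. Hong. Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246, 2026.
- S. Jasin. Reoptimization and self-adjusting price control for network revenue management. *Operations Research*, 62, 2014.
- S. Jasin and S. Kumar. A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.*, 37, 2012.
- G. M. Molchan. Maximum of a fractional Brownian motion: Probabilities of small values. *Comm. Math. Phys.*, 205, 1999.
- D. Russo and B. Van Roy. Learning to optimize via posterior sampling. *Math. Oper. Res.*, 39, 2014.
- D. Russo, B. Van Roy, A. Kazerouni, I. Osband, and Z. Wen. A tutorial on Thompson sampling. *Found. Trends Mach. Learn.*, 11, 2018.
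- K. Shimizu, J. Honda, S. Ito, and S. Nakadai. Learning with posterior sampling for revenue management under time-varying demand. *IJCAI*, 2024. arXiv:2405.04910.
- A. W. van der Vaart and J. H. van Zanten. Reproducing kernel Hilbert spaces of Gaussian priors. *IMS Collections*, 3, 2008.
- A. W. van der Vaart and J. H. van Zanten. Information rates of nonparametric Gaussian process methods. *JMLR*, 12, 2011.
- Y. Wang and H. Wang. Constant regret resolving heuristics for price-based revenue management. *Operations Research*, 70, 2022.

## A Notations and Gaussian Facts

We write $|v|=\max_k|v_k|$ and $\|g\|=\sup_u|g(u)|$. The constants $c,C$ may depend on the prices, $\alpha$, $\beta$ and the prior, but not on $T$ or $s$. The letter $Q$ denotes a factor of the form $e^{C\sqrt{\log T}}$. All three may change from line to line.

We use the following standard facts (see van der Vaart and van Zanten, 2008, 2011).

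**(G1) Regularity.** The paths are $\beta$-Hölder for every $\beta<\min\{\nu,1\}$, and they are $C^1$ if $\nu>1$. The norm $\|g\|$ has Gaussian tails. For $\nu<1$ we have $\kappa(0)-\kappa(u)\le C|u|^{2\nu}$. A union bound then shows that the event
$$\Omega_0=\Big\{\|g\|\le C\sqrt{\log T},\quad |\theta_t-\theta_\tau|\le C\sqrt{\log T}\,(|t-\tau|/T)^\nu\ \ \forall t,\tau\Big\}$$
has probability at least $1-T^{-2}$.

**(G2) Shifts.** Let $\xi\in\mathrm{range}\,\Sigma$ and $\zeta\in L^2(\mathbb R)$. The restriction $h$ of $\xi\zeta$ to $[0,1]$ has Cameron–Martin norm $\|h\|_H^2\le C_\xi\int|\hat\zeta|^2/\hat\kappa$. If this norm is finite, the law of $g+h$ has a density with respect to the law of $g$. Under the shifted law, the log-density is $N(\|h\|_H^2/2,\|h\|_H^2)$. Hence the two laws are within $\|h\|_H$ in total variation, and if $\|h\|_H\le C$, every event $E$ satisfies
$$\mathbb P(g+h\in E)\le Q\,\mathbb P(g\in E)+T^{-2}.\tag{1}$$

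**(G3) Support.** The support of a Gaussian law on a separable Banach space is its mean plus the closure of its Cameron–Martin space.

## B Definitions of Breakpoints and Ranks

For $v\in\mathbb R^K$ and a *level* $\mu\in[0,p_K]$, call price $k$ *optimal* if it maximizes $(p_k-\mu)e^{v_k}$. An optimal price $k<K$ has $p_k>\mu$. For $k<j$ and $\mu<p_k$, price $k$ strictly beats price $j$ exactly when $v_k-v_j>\phi_{kj}(\mu)$, where
$$\phi_{kj}(\mu)=\log\frac{p_j-\mu}{p_k-\mu},\qquad c_0\le\phi_{kj}'(\mu)\le\frac{e^{\phi_{kj}(\mu)}}{p_j-p_k}.\tag{2}$$
Here $c_0=\min_i(p_{i+1}-p_i)/p_K^2$. Put $\gamma=\min_ip_{i+1}/p_i-1$. Since $\phi_{kj}$ increases strictly from $\log(p_j/p_k)$, we have the following monotonicity.

**(M)** If $k$ is optimal at $\mu'$ and $j$ is optimal at $\mu>\mu'$, then $k\le j$. If $k<j$, then $e^{v_k}\ge(1+\gamma)e^{v_j}$.

A *breakpoint* of period $t$ is a level at which $\theta_t$ has more than one optimal price. Each period has at most $K-1$ breakpoints. For a level $\mu$ that is a breakpoint of no period, define:

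- $c_t(\mu)$, the mean demand of the optimal price in period $t$;
- $m_t(\mu)$, the largest breakpoint of period $t$ below $\mu$, or $-\infty$ if there is none;
- the *rank* $\rho_t(\mu)=\#\{\tau>t:m_\tau(\mu)>m_t(\mu)\}$, with $\rho_t=\infty$ if $m_t=-\infty$.

By Definition 1, a fixed level is almost surely not a breakpoint.

Let $\Pi_t(\mu)=\max_k(p_k-\mu)^+\lambda_{t,k}=\int_\mu^{p_K}c_t$. LP duality gives
$$V_t(n)=\min_{\mu\in[0,p_K]}\Big\{\mu n+\sum_{\tau\ge t}\Pi_\tau(\mu)\Big\}.$$
A minimizer $\hat\mu$ is a *shadow price*. By complementary slackness, every optimal solution uses only prices that are optimal at $\hat\mu$. It has total mass one in each period if $\hat\mu<p_K$, and it exhausts the stock if $\hat\mu>0$.

## C Lemmas for Theorem 1

### C.1 Loss for a Known Demand

In this subsection $g$ is fixed, and $\mathrm{Rev}^\pi$ is the expected revenue of a policy $\pi$ in one season.

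**Lemma 1.** *Let $\hat\mu$ be a shadow price of $\mathrm{LP}(g,1,n_0)$. Every policy satisfies*
$$V_1(n_0)-\mathrm{Rev}^\pi\ge\sum_t\mathbb E\big[\Pi_t(\hat\mu)-(P_t-\hat\mu)^+D_t\big]\ge0,\tag{3}$$
*where the product is zero at the shut-off price. Following one fixed solution of $\mathrm{LP}(g,1,n_0)$ earns at least $V_1(n_0)-p_Ke^{\|g\|}\sqrt{2T}$, and hence so does the optimal policy.*

*Proof.* At most $n_0$ units are sold, so the revenue is at most $\hat\mu n_0+\sum_t(P_t-\hat\mu)^+D_t$. This gives (3). Under a fixed solution the demands are independent, their total mean is at most $n_0$, and $\mathbb ED_t^2\le2e^{2\|g\|}$. The revenue lost to a stock-out is therefore at most $p_K\mathbb E(\sum_tD_t-n_0)^+\le p_Ke^{\|g\|}\sqrt{2T}$. ∎

Let $\mathcal X_{t,n}(g)$ be the set of period-$t$ components of optimal solutions of $\mathrm{LP}(g,t,n)$. A *re-solving policy* draws its price in each period from some $x_t\in\mathcal X_{t,n_{t-1}}(g)$. The choice of $x_t$ may be random and may depend on the past. Define
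$$\Gamma(\mu)=\min_{\mathcal I}\sum_{I\in\mathcal I}\Big(\sqrt{|I|}+\#\{t\in I:\rho_t(\mu)<\sqrt{|I|}\}\Big),$$
where $\mathcal I$ ranges over the partitions of $\{1,\dots,T\}$ into intervals.

**Lemma 2.** *Every re-solving policy satisfies $V_1(n_0)-\mathrm{Rev}^\pi\le Ce^{3\|g\|}\int_0^{p_K}\Gamma(\mu)\,d\mu$.*

*Proof.* **Lost sales.** Let $L_t=(D_t-n_{t-1})^+$. The policy shuts off when the stock is zero. A Poisson variable $D$ of mean $\lambda$ satisfies $\mathbb E(D-n)^+\le\lambda\mathbb P(D\ge n)$, and the stock runs out at most once. Hence $\mathbb E\sum_tL_t\le e^{\|g\|}$.

**Decomposition into levels.** Fix a shadow price for each of the finitely many states $(t,n)$. Discard the levels $\mu$ that equal one of these or a breakpoint.

At the current state, let $\hat\mu$ be the shadow price. Let $\hat y_\tau$, for $\tau\ge t$, be the mean demands under an optimal solution that extends $x_t$, and put $y_t=\hat y_t$. By (M),
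$$\hat y_\tau\le c_\tau(\mu)\ \text{ if }\mu<\hat\mu,\qquad \hat y_\tau\ge c_\tau(\mu)\ \text{ if }\mu>\hat\mu.\tag{4}$$
It follows that
$$\sum_kx_{t,k}p_k\lambda_{t,k}=\hat\mu y_t+\Pi_t(\hat\mu)=\int_0^{p_K}\min\{y_t,c_t(\mu)\}\,d\mu.$$
In the same way, $V_1(n_0)=\int_0^{p_K}\min\{n_0,\sum_tc_t(\mu)\}\,d\mu$.

For a given $\mu$, define the surplus $Z_t=n_{t-1}-\sum_{\tau\ge t}c_\tau(\mu)$ and the correction $\Delta_t=y_t-c_t(\mu)$. We have $\min\{y_t,c_t\}=y_t-\Delta_t^+$ and $n_0-\mathbb E\sum_ty_t\le\mathbb En_T=\mathbb EZ_{T+1}^+$. Therefore
$$V_1(n_0)-\mathrm{Rev}^\pi\le p_Ke^{\|g\|}+\int_0^{p_K}\mathbb E\Big[Z_{T+1}^+-Z_1^++\sum_t\Delta_t^+\Big]d\mu.\tag{5}$$

**When corrections occur.** Feasibility gives $Z_t-\Delta_t\ge\sum_{\tau>t}(\hat y_\tau-c_\tau)$, with equality if $\hat\mu>0$.

If $\Delta_t<0$, then $\hat\mu>\mu$ by (4), and so $Z_t-\Delta_t\le0$.

If $\Delta_t>0$, then $\hat\mu<\mu$, and period $t$ uses a price that is not optimal at $\mu$. Thus $\hat\mu\le m_t$. In a later period with $m_\tau>m_t$, every price optimal at $\hat\mu$ is lower than the price optimal at $\mu$. By (M), that period has $\hat y_\tau\ge(1+\gamma)c_\tau$. Hence $Z_t-\Delta_t\ge\gamma e^{-\|g\|}\rho_t$.

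**A potential.** Fix an interval $I=\{t_1,\dots,t_2\}$. Put $d=\gamma e^{-\|g\|}\sqrt{|I|}$ and $F(z)=\int_0^{z^+}\min\{u/d,1\}\,du$. The function $F$ is nondecreasing and 1-Lipschitz, $F'$ is $(1/d)$-Lipschitz, and $z^+-d/2\le F(z)\le z^+$. For $t\in I$, the two cases above give
$$F(Z_t-\Delta_t)\le F(Z_t)-\Delta_t^++e^{\|g\|}\mathbf 1\{\rho_t<\sqrt{|I|}\}.$$
Moreover $Z_{t+1}=Z_t-\Delta_t-(D_t-y_t)+L_t$, and $D_t-y_t$ has conditional mean zero. Thus
$$\mathbb EF(Z_{t+1})\le\mathbb EF(Z_t-\Delta_t)+e^{2\|g\|}/d+\mathbb EL_t.$$
Summing over $t\in I$ yields
$$\mathbb E\Big[Z_{t_2+1}^+-Z_{t_1}^++\sum_{t\in I}\Delta_t^+\Big]\le Ce^{3\|g\|}\Big(\sqrt{|I|}+\#\{t\in I:\rho_t<\sqrt{|I|}\}\Big)+\sum_{t\in I}\mathbb EL_t.$$
Sum over the best partition, insert the result in (5), and use $\Gamma\ge1$. ∎

### C.2 Counting Periods of Small Rank

In this subsection $\nu<1$. For a power of two $\ell$, the *blocks of length $\ell$* are the sets $\{(i-1)\ell+1,\dots,i\ell\}$, with the last one cut off at $T$. For $\delta\in(0,1]$, let $\ell(\delta)$ be the least power of two that is at least $\max\{1,T\delta^{1/\nu}\}$.

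**Lemma 3.** *Fix $\xi\in\mathrm{range}\,\Sigma$. Let $B\subset\mathbb R^K$ be Borel, $\delta\in(0,1]$ and $w\ge0$. Mark period $t$ if $B$ contains the ball of radius $\delta$ around $\theta_t+\delta\xi$, and at most $w$ later periods $\tau$ have $\theta_\tau\in B$. The expected number of blocks of length $\ell=\ell(\delta)$ that contain a marked period is at most $Q(1+w/\ell)$, uniformly in $B,\delta,w$.*

*Proof.* Let $E_i$ be the event that both of the following hold:

- for some $t$ in block $i$, the set $B$ contains the ball of radius $\delta$ around $\theta_t$;
- at most $w$ periods $\tau>(i+1)\ell$ have $\theta_\tau\in B$.

Take a smooth $\zeta$ that equals one on $[0,1]$ and vanishes outside $[-1,2]$. Put $h_i(u)=\delta\xi\,\zeta(Tu/\ell-i+1)$. If block $i$ contains a marked period, then $g+h_i\in E_i$. By (G2) and scaling, $\|h_i\|_H^2\le C\delta^2(\ell/T)^{-2\nu}\le C$. By (1), it suffices to bound the expected number of events $E_i$ that occur.

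On $\Omega_0$, we have $|\theta_\tau-\theta_t|\le\delta$ whenever $|\tau-t|\le T(\delta/(C\sqrt{\log T}))^{1/\nu}$. So a full block for which $E_i$ occurs contains at least $\ell/Q$ periods with $\theta_\tau\in B$. Suppose that $N$ of the events occur, and let $i$ be the first index among them. At least $N-3$ of these blocks are full and lie after period $(i+1)\ell$. Hence $(N-3)\ell/Q\le w$. Outside $\Omega_0$ we use $N\le T$. ∎

**Lemma 4.** *There is $c_1\in(0,1/2]$ with the following property. Fix $\mu\in(0,p_K)$, $\psi>0$, $w\ge0$ and $0<\delta\le\min\{c_1\psi,1\}$. Let $N$ count the blocks of length $\ell(\delta)$ that contain a period with $\psi\le\mu-m_t<2\psi$ and $\rho_t\le w$. Then, uniformly in these parameters,*
$$\mathbb E[N\mathbf 1_{\Omega_0}]\le Q\,\frac\psi\delta\Big(1+\frac w{\ell(\delta)}\Big).$$

*Proof.* For each $k<j$, Definition 1 lets us fix $\xi^{kj}\in\mathrm{range}\,\Sigma$ with $\xi^{kj}_k-\xi^{kj}_j=4$.

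Let $t$ be a period as in the statement. Let $j$ be its optimal price at $\mu$, and let $k<j$ be another price that is optimal at $m_t$. Then $\theta_{t,k}-\theta_{t,j}=\phi_{kj}(m_t)$. Let $i\delta$ be the least multiple of $\delta$ strictly above this value, and put $\mu'=\phi_{kj}^{-1}(i\delta)$. By (2), if $c_1$ is small,
$$m_t<\mu'\le m_t+\delta/c_0\le\mu-\psi/2.$$
Let $B$ be the set of vectors for which every price optimal at $\mu'$ is lower than every price optimal at $\mu$. If $\theta_\tau\in B$, then $m_\tau\ge\mu'>m_t$. So at most $w$ later periods have $\theta_\tau\in B$.

We claim that $B$ contains every $v$ within $\delta$ of $\theta_t+\delta\xi^{kj}$. The coordinate differences of such a $v$ are within $C\delta$ of those of $\theta_t$, and $C\delta<c_0\psi/2$ if $c_1$ is small. Under $v$:

- Price $k$ beats $j$ at $\mu'$, because $v_k-v_j\ge\phi_{kj}(m_t)+2\delta>i\delta$.
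- Price $j$ beats each $l>j$ at $\mu'$, because $\theta_{t,j}-\theta_{t,l}\ge\phi_{jl}(\mu)\ge\phi_{jl}(\mu')+c_0\psi/2$.
- Price $j$ beats each $l<j$ with $p_l>\mu$ at $\mu$, because $\theta_{t,l}-\theta_{t,j}\le\phi_{lj}(m_t)\le\phi_{lj}(\mu)-c_0\psi$.

Thus all optimal prices at $\mu'$ are below $j$, and all optimal prices at $\mu$ are at least $j$. This proves the claim, so $t$ is marked in the sense of Lemma 3.

The pair $(B,\xi^{kj})$ is determined by $(k,j,i)$. On $\Omega_0$ we have $\phi_{kj}(m_t)\le C\sqrt{\log T}$. By the upper bound in (2), $\phi_{kj}(m_t)$ then lies in a deterministic interval of length at most $Q\psi$. So only $Q\psi/\delta$ triples are needed. Apply Lemma 3 to each of them. ∎

**Lemma 5.** $\mathbb E\big[\mathbf 1_{\Omega_0}\int_0^{p_K}\Gamma(\mu)\,d\mu\big]\le Q\,T^{\max\{\nu,1/2\}}$.

*Proof.* All expectations below are restricted to $\Omega_0$. Call a period *shallow* if $\mu-m_t<T^{-1/2}$. The number of shallow periods, integrated over $\mu$, is at most $K\sqrt T$.

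Fix $\mu$. Sort the other periods with finite $m_t$ into $O(\log T)$ classes $\psi\le\mu-m_t<2\psi$, where $\psi=2^iT^{-1/2}\le p_K$. Call a class, and its periods, *deep* if $\psi\ge T^{-\nu/2}$.

For a class that is not deep, apply Lemma 4 with $\delta=c_1\psi$ and $w=\sqrt T$. Since $\ell(\delta)\le2\sqrt T$, the expected number of its periods with $\rho_t\le\sqrt T$ is at most $Q(\ell(\delta)+\sqrt T)\le Q\sqrt T$.

Call a block of length $\ell<2T$ *active* if it contains a deep period with $\rho_t<\sqrt\ell$. Let $N_\ell$ be the number of active blocks of length $\ell$. For each deep class, apply Lemma 4 with $\delta=c_1\min\{\psi,(\ell/T)^\nu\}$ and $w=\sqrt\ell$. Here $c\sqrt\ell\le\ell(\delta)\le\ell$ and $\psi/\delta\le C(T/\ell)^\nu$. Hence $\mathbb EN_\ell\le Q(T/\ell)^\nu$.

Start from the smallest block that contains the whole season, and repeatedly halve every active block of length at least two. Each part of the resulting partition is the whole season or a half of an active block. A deep period with $\rho_t<\sqrt{|I|}$ can lie in a part $I$ only if $I$ is an active block of length one. Therefore
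$$\Gamma(\mu)\le\sqrt T+3\sum_\ell\sqrt\ell\,N_\ell+\#\{t\text{ not deep}:\rho_t\le\sqrt T\}.$$
The lemma follows because $\sum_\ell\sqrt\ell\,(T/\ell)^\nu\le C\,T^{\max\{\nu,1/2\}}\log T$. ∎

### C.3 Long-run Behavior of TS-dynamic

Some prices are tried only finitely often. We show that they eventually do not affect the decisions.

**Lemma 6.** *Fix $T$ and $t$. Let $x_{t;s}$ be the price distribution used by TS-dynamic in period $t$ of season $s$, and let $n_{t-1;s}$ be its stock. The distance from $x_{t;s}$ to $\mathcal X_{t,n_{t-1;s}}(g)$ tends to zero in probability as $s\to\infty$.*

*Proof.* Identify the parameter with the Gaussian vector $\theta\in\mathbb R^{TK}$, whose support is an affine space. Let $\mathcal A$ be the set of pairs $(t,k)$ that are offered infinitely often. Let $\Theta_{\mathcal A}$ be the affine space of supported parameters that agree with $\theta$ on $\mathcal A$. The following statements hold almost surely.

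1. The posterior converges weakly to a law with support $\Theta_{\mathcal A}$. Indeed, the coordinates in $\mathcal A$ are determined by the infinite history, so their posterior tends to a point mass by martingale convergence. The conditional law of the other coordinates eventually stops changing. It is a Gaussian conditional law reweighted by a fixed positive, bounded, continuous likelihood.
2. Each state $(t,n_0)$ is visited infinitely often. Indeed, given $g$ and the past, a season has no demand with probability at least $\exp(-Te^{\|g\|})$.
3. For a pair outside $\mathcal A$, the conditional probabilities of offering it are summable over the seasons. This is Lévy's extension of the Borel–Cantelli lemma. It applies whether or not we also condition on the current draw.

Call a pair *settled* if its coordinate is constant on $\Theta_{\mathcal A}$. Pairs in $\mathcal A$ are settled. Let $\bar V_t$ be the LP value when only settled pairs may be used. We claim that
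$$V_t^{\theta'}(n)=\bar V_t(n)\quad\text{for all }\theta'\in\Theta_{\mathcal A}\text{ and all real }n\in[0,n_0].\tag{6}$$

We use backward induction, starting from the trivial case $t=T+1$. Assume (6) for $t+1$, and let $\bar\mu$ be the left derivative of the concave function $\bar V_t$ at $n_0$.

Suppose that an unsettled pair $(t,k)$ has $p_k>\bar\mu$. Choose $\varepsilon>0$ with $\bar V_t(n_0-\varepsilon)+p_k\varepsilon>\bar V_t(n_0)$. The mean $\lambda_{t,k}$ is unbounded on $\Theta_{\mathcal A}$, so this pair can sell $\varepsilon$ units with arbitrarily small mass. Thus $V_t^{\theta'}(n_0)>\bar V_t(n_0)$ for some $\theta'\in\Theta_{\mathcal A}$.

By the induction hypothesis, every optimal solution at $\theta'$ then puts positive mass on the unsettled pairs of period $t$. The solution set is compact and upper hemicontinuous in the parameter, so this mass is bounded below near $\theta'$. This contradicts statements 1–3.

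Hence every unsettled pair of period $t$ has $p_k\le\bar\mu$. A solution that sells $\varepsilon$ units through these pairs earns at most $\bar V_t(n-\varepsilon)+\bar\mu\varepsilon\le\bar V_t(n)$. This proves (6).

A feasible $x$ belongs to $\mathcal X_{t,n}$ exactly when
$$\sum_kx_kp_k\lambda_{t,k}+V_{t+1}\Big(n-\sum_kx_k\lambda_{t,k}\Big)=V_t(n).$$
By (6), if $\theta'\in\Theta_{\mathcal A}$ and $x\in\mathcal X_{t,n}(\theta')$ is supported on $\mathcal A$, then $x\in\mathcal X_{t,n}(\theta)$.

Finally, the draws are tight, because each has the prior as its marginal law. By statement 1, their coordinates in $\mathcal A$ converge in probability to those of $\theta$. By statement 3, the mass of $x_{t;s}$ outside $\mathcal A$ tends to zero. The lemma follows by compactness, since each of the finitely many maps $\mathcal X_{t,n}$ has a closed graph. ∎

## D Proof of Theorem 1

Consider any policy that is a re-solving policy for the true $g$. By Lemma 1, $\mathrm{Rev}^*\le V_1(n_0)$. On $\Omega_0$ we have $e^{3\|g\|}\le Q$, and the complement of $\Omega_0$ contributes at most $p_Kn_0T^{-2}$ to the regret. Lemmas 2 and 5 therefore bound the Bayesian regret of this policy by $Q\,T^{\max\{\nu,1/2\}}$. This covers the oracle.

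Now modify TS-dynamic in season $s$ only, by projecting each $x_{t;s}$ onto the convex set $\mathcal X_{t,n_{t-1;s}}(g)$. In that season the modified algorithm is a re-solving policy. By Lemma 6, the two algorithms can be coupled so that they post the same prices with probability tending to one. The revenue of a season is at most $p_Kn_0$, so the difference of their regrets tends to zero. ∎

## E Lemmas for Theorem 2

From here on $K\ge3$ and $T$ is sufficiently large.

**Lemma 7.** *There are constants $r,\gamma_0>0$ and $b\ge1$, and a function $g^*(u)=v+ua$, with the following properties. The vector $a$ has distinct entries in $(0,1]$, of which $a_2$ is the largest. For every $g$ in $\mathcal N=\{g:\|g-g^*\|\le r\}$:*

*(i) $e^{\|g\|}\le b$, and $p_1\lambda_{t,1}>p_2\lambda_{t,2}$ for all $t$;*

*(ii) every policy satisfies*
$$\mathrm{Rev}^*-\mathrm{Rev}^\pi\ge\gamma_0\,\mathbb E\#\{t>T/2:P_t\ne p_2\}-p_Kb\sqrt{2T}.$$

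*Proof.* Let $\mu^*=p_1/2$. Choose $a$ as stated, with $a_2-a_1<\phi_{12}(\mu^*)-\phi_{12}(0)$. Choose $v_1-v_2$ so that $g_1^*-g_2^*=\phi_{12}(\mu^*)$ at $u=1/4$. This difference is strictly decreasing in $u$ and stays above $\phi_{12}(0)$, which gives (i) for small $r$.

For $k\ge3$, take $v_k-v_2$ so negative that price 2 strictly beats price $k$ at all times and all levels in $[0,p_1]$. Then add a common constant to the entries of $v$ so that
$$\int_0^{1/4}e^{g_1^*}+\int_{1/4}^1e^{g_2^*}=\alpha.$$

Consider the convex function $\Psi(\mu)=\alpha\mu+\int_0^1\max_k(p_k-\mu)^+e^{g_k^*(u)}du$. For $\mu$ near $\mu^*$, price 1 is optimal before some time $u(\mu)$ and price 2 is optimal after it. The time $u(\mu)$ is strictly decreasing, and $u(\mu^*)=1/4$. Since $g_1^*>g_2^*$, the derivative $\Psi'$ increases strictly through zero at $\mu^*$. So $\mu^*$ is the unique minimizer of $\Psi$.

For $g\in\mathcal N$, the dual objective of $\mathrm{LP}(g,1,n_0)$ divided by $T$ is uniformly within $O(r+1/T)$ of $\Psi$. For small $r$, its minimizers $\hat\mu$ are therefore close to $\mu^*$. At such a level, in every period $t>T/2$, price 2 beats all other prices and the shut-off price by a fixed margin $\gamma_0$. Lemma 1 now gives (ii). ∎

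For an integer $z\ge1$, call period $t$ *$z$-exposed* if all but at most $z-1$ later periods $\tau$ satisfy
$$\lambda_{\tau,k}/\lambda_{\tau,2}<\lambda_{t,k}/\lambda_{t,2}\quad\text{for all }k\ne2.\tag{7}$$
Let $W_t(g)=n_{t-1}-\sum_{\tau\ge t}\lambda_{\tau,2}$ be the surplus relative to posting $p_2$ until the end.

**Lemma 8.** *If $g\in\mathcal N$, period $t$ is $z$-exposed, and $|W_t(g)|\ge bz$, then every optimal solution of $\mathrm{LP}(g,t,n_{t-1})$ has $x_{t,2}=0$.*

*Proof.* Suppose that $x_{t,2}>0$. Then price 2 is optimal in period $t$ at the shadow price $\hat\mu$. Since $K\ge3$, we have $\hat\mu<p_2$. By Lemma 7(i), $\hat\mu>0$, so the solution exhausts the stock. In each period that satisfies (7), price 2 is the only optimal price, so $x_{\tau,2}=1$. Hence $|W_t|\le b(z-1)+b(1-x_{t,2})<bz$. ∎

The next two lemmas share a setup. Fix a season $s$, an integer $1\le z\le\sqrt T$, and a set $\mathcal G\subset\mathcal N$. For each $g\in\mathcal G$, let $\mathcal R(g)\subset(5T/8,3T/4]$ be a measurably chosen set of exactly $R$ periods that are $z$-exposed. Define
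$$N=\mathbf 1_{\mathcal G}\cdot\#\{t\in\mathcal R(g):|W_t(g)|\ge bz\},\qquad M=\mathbb E\big[\mathbf 1_{\mathcal N}\cdot\#\{t>T/2:P_t\ne p_2\}\big].$$
The conditional regret given $g$ is nonnegative, so Lemma 7 gives
$$\mathrm{BR}_s\ge\gamma_0M-p_Kb\sqrt{2T}.\tag{8}$$

**Lemma 9.** *For TS-dynamic and its oracle, $\mathbb EN\ge\eta R$ with $\eta>0$ implies $M\ge\eta^2R/4$.*

*Proof.* Let $H_t$ be the history before period $t$ of season $s$. For the oracle, include $g$ in $H_t$. Put $q_t=\mathbb P(g\in\mathcal N\mid H_t)$, and let $E_t$ be the event that period $t$ is counted in $N$.

Given $H_t$, the stock is fixed, and the draw $\tilde g$ is an independent copy of $g$. Applying Lemma 8 to the draw gives
$$\mathbb P(g\in\mathcal N,\ P_t\ne p_2\mid H_t)\ge q_t\,\mathbb P(E_t\mid H_t).$$
Hence $M\ge\mathbb E\sum_tq_t\mathbf 1_{E_t}$. Stopping at the first $t$ with $q_t<\eta/2$ shows that $\mathbb P(g\in\mathcal N,\ \min_tq_t<\eta/2)\le\eta/2$. Since $N\le R\,\mathbf 1_{\mathcal N}$, we obtain $M\ge\frac\eta2(\mathbb EN-\frac\eta2R)\ge\eta^2R/4$. ∎

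**Lemma 10.** *Let $w_0=\lceil100b^3\rceil$ and $w=w_0z^2$. Suppose that $w\le T/8$, and that any $w$ consecutive periods contain at most $w_0z$ members of $\mathcal R(g)$. Then TS-dynamic and its oracle satisfy $M\ge\mathbb P(\mathcal G)^2R/(8w_0)$.*

*Proof.* Condition on $g\in\mathcal G$, and fix $t\in\mathcal R(g)$. Let $D'_\tau\sim\mathrm{Poi}(\lambda_{\tau,2})$ be the demand that price $p_2$ would produce in period $\tau$. Put
$$W'=n_{t-w-1}-\sum_{\tau=t-w}^{t-1}D'_\tau-\sum_{\tau\ge t}\lambda_{\tau,2}.$$
The first sum is independent of $n_{t-w-1}$ and is Poisson with mean at least $w/b$. Its atoms are at most $\sqrt{b/w}$, so $\mathbb P(|W'|<2bz)\le5bz\sqrt{b/w}\le1/2$.

If $|W_t|<bz$, then $n_{t-1}>T/(4b)-bz>0$. No sale has then been lost, so $|W_t-W'|\le\sum_{\tau=t-w}^{t-1}|D_\tau-D_\tau'|$. Each term of this sum has mean at most $2b\,\mathbb P(P_\tau\ne p_2)$. Markov's inequality gives
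$$\mathbb P(|W_t|<bz)\le\frac12+\frac2z\sum_{\tau=t-w}^{t-1}\mathbb P(P_\tau\ne p_2).$$
Sum over $t\in\mathcal R(g)$ and average over $g$. This yields $\mathbb EN\ge\mathbb P(\mathcal G)R/2-2w_0M$. So either $M\ge\mathbb P(\mathcal G)R/(8w_0)$, or Lemma 9 applies with $\eta=\mathbb P(\mathcal G)/4$. Both cases give the claim. ∎

The hypotheses of Lemma 10 hold automatically when $z=1$.

**Lemma 11.** *Let $g=v+aY$, where $|Y(u)-u|\le\varepsilon$ and $Y$ is $\beta$-Hölder with constant $\Lambda$. For $z\le\sqrt T$, any $\ell$ consecutive periods in $(5T/8,3T/4]$ include at least*
$$\frac{T^\beta z^{1-\beta}}\Lambda\Big(\frac{\ell-z}T-2\varepsilon\Big)$$
*periods that are $z$-exposed.*

*Proof.* Write $Y_t=Y(t/T)$. Since $a_2$ is the largest entry of $a$, condition (7) means $Y_\tau>Y_t$. Let $U_t$ be the sum of the $z$ smallest values among $Y_t,\dots,Y_T$. Then $U_{t+1}-U_t=(Y^{(z)}-Y_t)^+$, where $Y^{(z)}$ is the $z$-th smallest value after period $t$.

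This increment is positive only if $t$ is $z$-exposed. It is at most $\Lambda(z/T)^\beta$, because $Y^{(z)}\le\max_{t<\tau\le t+z}Y_\tau$. On the other hand,
$$U_{t+\ell}-U_t\ge z\Big(\frac{t+\ell}T-\varepsilon\Big)-z\Big(\frac{t+z}T+\varepsilon\Big).$$
Dividing by the bound on one increment proves the lemma. ∎

## F Proof of Theorem 2

**Part (a).** By (G2), the Cameron–Martin space contains the restrictions of all $\mathbb R^K$-valued Schwartz functions with compactly supported Fourier transform. These are dense in $C^1$, so the prior has full support in $C^1$ by (G3). The set
$$\mathcal G=\{g\in\mathcal N:\ g_2'>g_k'\text{ on }[0,1]\text{ for all }k\ne2\}$$
contains a $C^1$-neighborhood of $g^*$, and thus has positive probability. On $\mathcal G$ every period is 1-exposed. Lemma 10 with $z=1$ and $R=\lfloor T/8\rfloor$ gives $M\ge cT$. Then (8) proves (a).

**Part (b), first bound.** Use the prior of Example 2, with $v,a$ from Lemma 7 and $\sigma=1$. Put $\varepsilon_0=\min\{r,1/100\}$. Let $\mathcal G$ be the event that $\|X\|\le\varepsilon_0$ and that $Y$ is $\beta$-Hölder with constant $\Lambda$. Define $\mathcal G'$ in the same way with $\varepsilon_0/2$. By (G1) and (G3), we can fix $\Lambda$ so that $\mathbb P(\mathcal G')>0$.

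By Lemma 11, for any $z\le\sqrt T$ we may take $\mathcal R(g)$ to be the first
$$R=\lceil T^\beta z^{1-\beta}/(10\Lambda)\rceil$$
periods in $(5T/8,3T/4]$ that are $z$-exposed. With $z=1$, Lemma 10 gives $M\ge cT^\beta$. Since $\beta>1/2$, (8) gives $\mathrm{BR}_s\ge cT^\beta$.

**Part (b), second bound.** Put $\varepsilon=(2bsT)^{-1/2}$ and $z=\lfloor\varepsilon a_2T/(8b^2)\rfloor\le\sqrt T$. If $z=0$, then $T/s$ is bounded and the first bound suffices. Assume $z\ge1$, so that $z\ge c\sqrt{1+T/s}$.

For $g\in\mathcal G'$, let $g^+=g+\varepsilon a$. Then $g^+\in\mathcal G$ and $\mathcal R(g^+)=\mathcal R(g)$. Under $g$ and $g^+$, the laws of one demand observation have Kullback–Leibler divergence at most $b\varepsilon^2$. By the chain rule and Pinsker's inequality, the laws of the first $s$ seasons are within $1/2$ in total variation.

For $t\le3T/4$ and any given history,
$$W_t(g)-W_t(g^+)\ge\varepsilon a_2T/(4b)\ge2bz.$$
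Thus $\{|W_t(g)|<bz\}$ and $\{|W_t(g^+)|<bz\}$ are disjoint sets of histories. Their probabilities, under $g$ and $g^+$ respectively, sum to at most $3/2$. Summing over $t\in\mathcal R(g)$ gives
$$\mathbb E[N\mid g]+\mathbb E[N\mid g^+]\ge R/2.$$

By (G2), the prior and its shift by $\varepsilon a$ are within $C\varepsilon$ in total variation. Averaging over $g$ gives $2\,\mathbb EN+C\varepsilon R\ge\mathbb P(\mathcal G')R/2$. Since $\varepsilon\le T^{-1/2}$, we get $\mathbb EN\ge\mathbb P(\mathcal G')R/5$. Lemma 9 yields $M\ge cT^\beta z^{1-\beta}$, and (8) completes the proof of (b).

**Part (c).** Fix $\beta\in(0,\nu)$ and an integer $J\ge1$. Use Example 2 again. Choose $\sigma$ so small that the event
$$\mathcal G=\big\{\|\sigma X\|\le\min\{r,1/(32J)\},\ Y\text{ is }\beta\text{-Hölder with constant }2\big\}$$
has probability at least $1/2$.

Take $J$ disjoint intervals of length $\ell=\lfloor T/(8J)\rfloor$ in $(5T/8,3T/4]$, and put $z=\lfloor\sqrt{\ell/w_0}\rfloor$. Since $(T/z)^\beta\to\infty$, Lemma 11 shows that each interval contains at least $z$ periods that are $z$-exposed. Let $\mathcal R(g)$ consist of the first $z$ such periods from each interval.

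Any $w_0z^2\le\ell$ consecutive periods contain at most $2z$ members of $\mathcal R(g)$. Lemma 10 therefore gives $M\ge Jz/(32w_0)\ge c'\sqrt{JT}$, where $c'$ depends only on $b$. The constants in (8) do not depend on $J$ or $\sigma$. Choosing $J$ large gives $\mathrm{BR}_s\ge\sqrt T$. ∎

**Bernoulli demand.** For small $\alpha$, the construction in Lemma 7 has all means in $[1/b,1/2]$ on $\mathcal N$. The proof above used the Poisson law only on $\mathcal N$, and only in three places: the second moment in Lemma 1, the $O(w^{-1/2})$ bound on atoms in Lemma 10, and the $O(\varepsilon^2)$ divergence in part (b). All three hold, with other constants, for Bernoulli variables with such means. This proves Remark 1.
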